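# Successive Convex Approximation Converges to Strict Local Minimizers without Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the successive convex approximation algorithm of Yang, Pesavento, Chatzinotas and Ottersten for sparse estimation with difference-of-convex regularizers. Their theorem states that limit points, if any exist, are stationary. We strengthen it for least squares problems with piecewise quadratic regularizers and polyhedral constraints. For all data, the whole sequence converges linearly, even when the sublevel sets are unbounded. For each fixed initial point and almost all data, the limit is a strict local minimizer, provided that the problem is not underdetermined or that the limit has fewer degrees of freedom than there are measurements. This holds for the successive line search and, under an additional structural condition, for the exact line search. The algorithm stays deterministic and may start at the origin. It needs no injected noise, curvature test or restricted eigenvalue condition. We apply the result to regression with the capped $\ell_1$, SCAD and MCP penalties, and to nonconvex quadratic programming.

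**Index Terms.** Line search, local minimizer, nonconvex regularization, saddle point, successive convex approximation.

## I. Introduction

This paper is concerned with problems of the form
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad h(x)= f(x)+g^+(x)-g^-(x), \tag{1}
$$
where $f$ is smooth and $g^+$, $g^-$ and $\mathcal X$ are convex. A central example is sparse linear regression, where $f(x)=\frac12\|Ax-y\|^2$ and $g^+-g^-$ is the capped $\ell_1$-norm [2], the smoothly clipped absolute deviation (SCAD) [3] or the minimax concave penalty (MCP) [4].

Yang, Pesavento, Chatzinotas and Ottersten [1] solve (1) by successive convex approximation (SCA). Each iteration minimizes one convex model and then performs a line search on a differentiable upper bound. Their main result [1, Theorem 3] is that every limit point is stationary. It leaves open whether the iterates converge and whether their limit is a minimizer. The three penalties above are bounded, so an underdetermined problem has unbounded sublevel sets, and even the existence of a limit point requires proof.

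Convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz inequality, assuming bounded iterates [5]. For SCAD and MCP this approach also gives linear rates [6], [7]. Error bounds remove the boundedness assumption for quadratic problems with polyhedral convex terms [8], [9]. These analyses identify the limit only as a stationary point.

Directional stationarity is a stronger property. It can be enforced by examining several linearizations of $g^-$ [10], [11], by perturbing the point of linearization [12], or by adding random exploration steps [13]. These methods alter the iteration. Moreover, a saddle point inside a smooth piece of $h$ is still directionally stationary.

General results on avoiding saddle points rely on randomness in the algorithm. Avoidance from almost every initial point is known for smooth first-order methods with suitable constant stepsizes [14], for damped proximal methods on weakly convex problems [15], and for gradient descent with a modified backtracking rule [16]. Another approach adds noise at every iteration [17]. None of these results applies to a deterministic run from $x^0=0$, the customary initial point in sparse estimation and the one used in [1]. Statistical analyses can handle deterministic runs, but they impose conditions such as restricted strong convexity [18].

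We show that, for piecewise quadratic problems, generic data can take the place of algorithmic randomness. For the algorithm of [1] we obtain:

- *linear convergence* of the whole sequence for all data, with no boundedness assumption;
- *strict local minimality* of the limit for every fixed initial point and almost every $(A,y)$, subject to a dimension condition that cannot be dropped in general;
- *a guarantee that can be checked in advance* for underdetermined regression with the three penalties above, for both line searches.

The rate proof adapts the error bound method of [8], [9], [19]. The nondegeneracy and identification arguments follow [20] and [21]. The new part is the exclusion of saddle points. Convergence to a saddle forces an exact equation to hold at a finite iteration. Once the discrete decisions made up to that iteration are frozen, the iterate is a rational function of the data. We then scale the dictionary until the negative eigenvalue passes through zero. There the saddle moves off to infinity while the frozen iterate does not, so the equation cannot hold identically.

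Sec. II specifies the problem class. Sec. III recalls the algorithm and states the main theorem. Secs. IV and V treat the two applications, and Sec. VI concludes. The main proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $a_k$ is the $k$-th column of $A$, and $A_S$ collects the columns indexed by $S$. "Almost every" (a.e.) refers to Lebesgue measure. A *strict local minimizer* will always mean a point $x^\star$ such that $h(x)\ge h(x^\star)+c\|x-x^\star\|^2$ for some $c>0$ and all $x\in\mathcal X$ near $x^\star$.

## II. Problem Formulation

A continuous function on $\mathbb R^K$ is *piecewise quadratic* if finitely many hyperplanes divide the space into open regions, on each of which it is a polynomial of degree at most two. These polynomials are its *pieces*. We consider
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad h(x)=\underbrace{\tfrac12\|Ax-y\|^2+f_0(x)}_{f(x)}+g^+(x)-g^-(x). \tag{2}
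$$
The *data* are $A\in\mathbb R^{N\times K}$ and $y\in\mathbb R^N$. Everything else is fixed and satisfies the following assumption.

**(B1)** The set $\mathcal X$ is a nonempty polyhedron. The functions $f_0,g^+,g^-$ are piecewise quadratic, $f_0$ is continuously differentiable, and $g^\pm$ are convex. The sum $f_0+g^+-g^-$ is bounded below on $\mathcal X$.

Let $G$ equal $g^+$ on $\mathcal X$ and $+\infty$ elsewhere. Define
$$
V(x)=\big(\partial G(x)-\partial G(x)\big)^\perp,\qquad \operatorname{df}(x)=\dim V(x).
$$
We call $\operatorname{df}(x)$ the number of *degrees of freedom* of $x$. If $G=\mu\|\cdot\|_1$ with $\mu>0$, it is the number of nonzero entries. The next assumption prevents a kink of $g^-$ from being hidden inside a kink of $G$.

**(B2)** If $x\in\mathcal X$ and the restriction of $g^-$ to $x+V(x)$ is differentiable at $x$, then $g^-$ is differentiable at $x$.

### A. Example Application: Sparse Regression with Concave Penalties

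Let $p:[0,\infty)\to\mathbb R$ be concave, nondecreasing and piecewise quadratic, with $p(0)=0$ and $\mu=p'(0+)>0$. Capped $\ell_1$, SCAD and MCP are of this type. The problem
$$
\underset{x\in\mathbb R^K}{\text{minimize}}\quad \tfrac12\|Ax-y\|^2+\sum_{k=1}^Kp(|x_k|) \tag{3}
$$
takes the form (2), for any $\rho\ge0$, with
$$
f_0=\tfrac\rho2\|x\|^2,\qquad g^+=\mu\|x\|_1,\qquad g^-=\sum_k\big(\mu|x_k|-p(|x_k|)\big)+\tfrac\rho2\|x\|^2. \tag{4}
$$
The parameter $\rho$ changes the decomposition but not the objective. Assumption (B2) holds because $\mu|s|-p(|s|)$ is differentiable at $s=0$.

### B. Example Application: Nonconvex Quadratic Programming

Let $\mathcal X$ be a polytope and $H$ a symmetric matrix, and consider
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad \tfrac12x^THx-v^Tx. \tag{5}
$$
If $H\succ-LI$, this is (2) up to a constant, with $N=K$, $A^TA=H+LI$, $A^Ty=v$, $f_0=-\frac L2\|x\|^2$ and $g^\pm=0$.

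## III. Convergence of the Successive Convex Approximation Algorithm

Fix a finite family of hyperplanes that serves for $f_0$, $g^+$ and $g^-$ and includes those defining $\mathcal X$. Group together the points that have the same position (on, above or below) relative to every hyperplane. The resulting *cells* are relatively open convex sets, and $\mathcal X$ is a union of cells. Let $V_P$ be the subspace parallel to a cell $P$.

For each cell $P$, choose pieces $f_P$ and $g_P^+$ of $f$ and $g^+$ from a region whose closure contains $P$. Let $g_P^-$ be a fixed convex combination of the pieces of $g^-$ from such regions. The algorithm uses the subgradient $\xi^-(x)=\nabla g_P^-(x)$ for $x\in P$. This covers the usual conventions at a kink, such as a one-sided derivative or the midpoint. Put
$$
\phi_P=f_P-g_P^-,\qquad h_P=\phi_P+g_P^+.
$$
On the closure of $P$ we have $\phi_P=f-g^-$ and $h_P=h$. Also
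$$
\nabla\phi_P(x)=(A^TA+C_P)x+c_P-A^Ty, \tag{6}
$$
where the symmetric matrix $C_P$ and the vector $c_P$ do not depend on the data.

We approximate $f$ by a quadratic function with Hessian $M$. For $x\in P$, the solution of the approximate problem and the predicted decrease are
$$
\mathbb Bx=\arg\min_u\Big\{\nabla\phi_P(x)^T(u-x)+\tfrac12(u-x)^TM(u-x)+G(u)\Big\}, \tag{7}
$$
$$
\Delta(x)=-\nabla\phi_P(x)^T(\mathbb Bx-x)+g^+(x)-g^+(\mathbb Bx).
$$

**(B3)** $M=M_0+\mathcal L(A^TA)$, where $M_0\succeq0$ is fixed and $\mathcal L$ is a fixed linear map that preserves positive semidefiniteness. Moreover $M\succ0$ for a.e. $A$, and only such $A$ are considered.

This includes the proximal approximation $M=cI$. For $f_0=\frac\rho2\|x\|^2$, it also includes the parallel best-response approximation, where $M$ is the diagonal or block diagonal part of $A^TA+\rho I$. Assumptions (B1) and (B3) are in force from now on.

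With $d^t=\mathbb Bx^t-x^t$, both line searches of [1] use the function
$$
\psi_t(\gamma)=f(x^t+\gamma d^t)-f(x^t)-\gamma\nabla f(x^t)^Td^t-\gamma\Delta(x^t).
$$
The *exact* line search minimizes $\psi_t$ on $[0,1]$. The *successive* line search takes the largest $\gamma\in\{1,\beta,\beta^2,\dots\}$ with $\psi_t(\gamma)\le-\alpha\gamma\Delta(x^t)$, where $\alpha,\beta\in(0,1)$. If $d^t=0$, we take $\gamma^t=1$.

> **Algorithm 1** (the algorithm of [1], applied to (2))
>
> **Data:** $x^0\in\mathcal X$ and $t=0$.
>
> **S1:** Obtain $\mathbb Bx^t$ from (7).
>
> **S2:** Choose $\gamma^t$ by the exact or the successive line search.
>
> **S3:** Set $x^{t+1}=x^t+\gamma^td^t$, increase $t$, and return to S1.

**Proposition 1** (Decrease and error bound). *For all data, there are constants $c,\kappa>0$ and a finite set $\mathcal T\subset\mathbb R$ such that*
$$
h(x^{t+1})\le h(x^t)-c\Delta(x^t),\qquad \Delta(x^t)\ge c\|d^t\|^2,
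$$
*and $\operatorname{dist}(h(x),\mathcal T)\le\kappa\Delta(x)$ whenever $x\in\mathcal X$ and $\Delta(x)\le c$.*

*Proof.* See Appendix A. ∎

If $x$ lies in a cell $Q\subseteq\mathcal X$, then $\partial G(x)$ is contained in the affine space $\nabla g_Q^+(x)+V_Q^\perp$. We call $x$ *nondegenerate* if, for every cell $P$ with $-\nabla\phi_P(x)\in\partial G(x)$, this vector is interior to $\partial G(x)$ relative to that affine space.

An *eigenpair* of $Q$ is a pair $(\lambda,e)$ with $0\ne e\in V_Q$ and
$$
\big(\nabla^2h_Q-\lambda M_Q\big)e\perp V_Q,\qquad M_Q=M+\nabla^2g_Q^+\succ0.
$$
These eigenvalues have the same signs as those of $\nabla^2h_Q$ restricted to $V_Q$.

**Proposition 2** (Generic nondegeneracy). *For a.e. $(A,y)$, the following hold for every cell $Q\subseteq\mathcal X$.*

*(i) Every $x\in Q$ with $Ax\ne y$ is nondegenerate. If $N\ge K$, every $x\in Q$ is nondegenerate.*

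*(ii) If $\dim Q<N$, then $Ax\ne y$ for all $x\in Q$.*

*(iii) If $\dim Q\le N$, then zero is not an eigenvalue of $Q$.*

*Proof.* See Appendix A. ∎

**Proposition 3** (Behavior near the limit). *Suppose that $d^t\to0$ and that $x^t$ converges to a nondegenerate point $x^\star$ in the cell $Q$. Then $V(x^\star)=V_Q$, and $\mathbb Bx^t\in Q$ for all large $t$. Furthermore:*

*(i) For all large $t$, every eigenpair $(\lambda,e)$ of $Q$ with $\lambda<0$ satisfies*
$$
e^T\nabla h_Q(\mathbb Bx^t)=0. \tag{8}
$$

*(ii) If (B2) holds and all eigenvalues of $Q$ are positive, then $x^\star$ is a strict local minimizer.*

*Proof.* See Appendix A. ∎

It remains to show that (8) is exceptional. We distinguish three settings.

**(L1)** The successive line search is used.

**(L2)** The exact line search is used, and $f_0=\frac\rho2\|x\|^2$ with $\rho>0$. In addition, $g^--f_0$ is convex, $g^+$ is positively homogeneous, $\mathcal X$ is a cone, and $M_0\succ0$.

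**(L3)** The exact line search is used, and all pieces of $h$ are convex.

Negative eigenvalues do not occur under (L3). The next proposition handles the other two settings.

**Proposition 4** (Saddle avoidance from a fixed initial point). *Fix $x^0\in\mathcal X$ and assume (L1) or (L2). For a.e. $(A,y)$, the following holds for every $t$. If the cell $Q$ containing $\mathbb Bx^t$ has dimension at most $N$ and has a negative eigenvalue, then (8) fails for some eigenpair of $Q$ with $\lambda<0$.*

*Proof.* See Appendix B. ∎

**Theorem 5** (Linear convergence to a strict local minimizer). *Assume (B1) and (B3), and fix any $x^0\in\mathcal X$.*

*(i) For all data and either line search, the iterates of Algorithm 1 converge to a stationary point $x^\star$ of (2). Moreover, $\|x^t-x^\star\|\le C\eta^t$ for some $C>0$ and $\eta\in(0,1)$.*

*(ii) Assume also (B2) and one of (L1)–(L3). For a.e. $(A,y)$, the limit $x^\star$ is a strict local minimizer in each of the following cases:*

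- *$N\ge K$;*
- *$\operatorname{df}(x^\star)<N$;*
- *$\operatorname{df}(x^\star)=N$ and $Ax^\star\ne y$.*

*Proof.* See Appendix C. ∎

**On the exceptional set.** Part (ii) holds with probability one whenever $(A,y)$ has a density, for example for a Gaussian dictionary and Gaussian measurement noise. The null set must depend on $x^0$, since the algorithm could be started at a saddle point.

**On the dimension condition.** It cannot be dropped in general. Let $K=2$, $N=1$, $\mathcal X=[-1,1]^2$, $f_0=g^+=0$, $g^-=\frac12\|x\|^2$, $M=I$ and $x^0=0$. Take $A=a^T$ with $1<\|a\|^2<2$, and take $y$ so small that $z=ya/(\|a\|^2-1)$ has norm below one. The iterates remain on the segment $[0,z]$ and converge to $z$. The Hessian $aa^T-I$ has the eigenvalue $-1$, so the limit is a saddle point for an open set of data.

**On Assumption (B2).** It cannot be dropped either. Let $K=N=1$, $\mathcal X=\mathbb R$, $f_0=0$, $g^+=2|x|$, $g^-=|x|$ and $\xi^-(0)=0$. If $1<|Ay|<2$, the algorithm never leaves $x^0=0$, which is not a local minimizer.

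**On algorithms with unit stepsize.** If the quadratic approximation majorizes $f$ and $\alpha\le\frac12$, then $\psi_t(1)\le-\frac12\Delta(x^t)$, so the successive line search returns $\gamma^t=1$. Theorem 5 therefore also covers iterative soft-thresholding and the proximal difference-of-convex algorithm with a majorizing proximal weight.

**On the connection to stable manifold arguments.** The proofs in [14]–[16] show that a null set of initial points is attracted to saddles. They require preimages of null sets to remain null, which motivates their damping or stepsize restrictions. A full soft-thresholding step does not have this property. Proposition 4 does not need it, but it does need the piecewise quadratic structure.

## IV. Sparse Regression with Concave Penalties

Apply Algorithm 1 to (3)–(4) with the elementwise best-response approximation. Write $m_k=\|a_k\|^2+\rho$, let $\zeta(s)$ be the selected subgradient of $\mu|s|-p(|s|)$, and let $\mathcal S_\mu$ denote soft-thresholding. The update direction and the exact stepsize are given by
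$$
(\mathbb Bx^t)_k=\frac{\mathcal S_\mu\big(m_kx_k^t-a_k^T(Ax^t-y)+\zeta(x_k^t)\big)}{m_k},\qquad
\gamma^t=\min\Big\{1,\frac{\Delta(x^t)}{\|Ad^t\|^2+\rho\|d^t\|^2}\Big\}.
$$
For the capped $\ell_1$-norm and $\rho=0$, this is the algorithm STELA of [1, Sec. V]. In this application we can also exclude saddle points with more than $N$ nonzero entries, unless they fit the measurements exactly. Let $\bar p=\sup p\in(0,\infty]$.

**Theorem 6** (Underdetermined regression). *Let $\rho>0$, or let $\rho=0$ and $p$ be piecewise linear. Fix $x^0$ and use either line search. For a.e. $(A,y)$, the iterates converge linearly to a point $x^\star$ for which at least one of the following holds:*

*(a) $x^\star$ is a strict local minimizer of (3) with at most $N$ nonzero entries;*

*(b) $Ax^\star=y$ and $h(x^\star)\ge N\bar p$.*

*In particular, if $x^0=0$, then (a) holds for a.e. $(A,y)$ with $\|y\|^2<2N\bar p$.*

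*Proof.* See Appendix D. ∎

The theorem imposes no relation between $N$ and $K$, and $\rho>0$ may be arbitrarily small.

Exceptional dictionaries do exist. Take $A=(1,\,1)$ and $1<y<\sqrt2$, and let $p$ be the MCP with $p(s)=s-s^2/4$ on $[0,2]$ and $\bar p=1$. From $x^0=0$ the two coordinates remain equal. They converge to $2(y-1)/3$, and the limit has negative curvature along $(1,-1)$.

## V. Nonconvex Quadratic Programming

For problem (5), Algorithm 1 with $M=cI$ and the successive line search is the gradient projection method with the Armijo rule along the feasible direction.

**Corollary 7.** *Fix a polytope $\mathcal X$, a point $x^0\in\mathcal X$ and $c>0$. For a.e. $(H,v)$, this method converges linearly to a strict local minimizer of (5).*

*Proof.* Fix a positive integer $L$ and use the representation of Sec. II-B. The iterates depend on $(A,y)$ only through $(H,v)=(A^TA-LI,\,A^Ty)$. On invertible $A$, this map is a submersion onto $\{H\succ-LI\}\times\mathbb R^K$. A set of positive measure therefore has a preimage of positive measure. Apply Theorem 5 with $N=K$ and take the union over $L$. ∎

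The corollary gives no polynomial running time, since $C$ and $\eta$ depend on the data. In the worst case, finding a local minimizer of (5) is NP-hard [22], and finding a stationary point is CLS-complete [23].

## VI. Concluding Remarks

For piecewise quadratic problems, we have replaced the subsequential stationarity guarantee of [1] by linear convergence of the whole sequence. Under the conditions of Theorems 5 and 6, the limit is a strict local minimizer for almost all data, from any fixed initial point. The problem class is narrower than that of [1]. It contains the capped $\ell_1$ application of that paper, but not its quartic low-rank model. For SCAD and MCP with the exact line search, we prove local minimality only for $\rho>0$, and the case $\rho=0$ remains open.

## Appendix A: Proof of Propositions 1–3

Let $x\in P$, $q=\mathbb Bx$ and $d=q-x$. The optimality condition of (7) is
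$$
-\nabla\phi_P(x)-Md\in\partial G(q). \tag{9}
$$
If $q$ lies in the cell $Q$, it follows that
$$
q\in\operatorname{aff}Q,\qquad \nabla\phi_P(x)+M(q-x)+\nabla g_Q^+(q)\perp V_Q. \tag{10}
$$
Since $M_Q\succ0$, (10) determines $q$ as an affine function of $x$.

*Proof of Proposition 1.* The subgradient inequality and (9) give $\Delta(x)\ge d^TMd$. Convexity of $g^\pm$ gives $h(x^t+\gamma d^t)-h(x^t)\le\psi_t(\gamma)$ for $\gamma\in[0,1]$. The gradient of $f$ is continuous and piecewise affine, hence globally Lipschitz. Thus, for some $L'>0$,
$$
\psi_t(\gamma)\le-\gamma(1-L'\gamma)\Delta(x^t).
$$
The successive stepsize is therefore at least $\min\{1,\beta(1-\alpha)/L'\}$. The exact line search attains a value of $\psi_t$ that is no larger. This proves the first two inequalities.

The graph of $\partial G$ is a finite union of polyhedra [24, Prop. 12.30]. By (9) and (10), $\mathcal X$ is therefore a finite union of nonempty sets $R$ with three properties: $R$ is defined by finitely many strict or weak linear inequalities, $R$ lies in one cell $P$, and $d$ is an affine function $d_R$ on $R$. Let $Z_R$ be the zero set of $d_R$ in the polyhedron $\overline R$.

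If $Z_R$ is empty, the polyhedron $d_R(\overline R)$ does not contain zero. Then $\Delta$ is bounded away from zero on $R$, and we exclude $R$ by decreasing $c$.

Suppose $Z_R$ is nonempty. Passing to the limit in (9) gives $-\nabla\phi_P(z)\in\partial G(z)$ for $z\in Z_R$. Along any segment in $Z_R$, the derivative of $\phi_P+G$ thus vanishes almost everywhere. Hence $h$ is constant on $Z_R$. Let $\mathcal T$ be the finite set of these constants.

By Hoffman's error bound for linear systems [25], each $x\in R$ has a point $z\in Z_R$ with $\|x-z\|=O(\|d\|)$, uniformly on $R$. Write
$$
\begin{aligned}
h(x)-h(z)-\Delta(x)={}&\big[\phi_P(x)-\phi_P(z)+\nabla\phi_P(x)^Td-\nabla\phi_P(z)^T(q-z)\big]\\
&+\big[G(q)-G(z)+\nabla\phi_P(z)^T(q-z)\big].
\end{aligned}
$$
The first bracket is $O(\|d\|^2)$ because $\phi_P$ is quadratic. The second is nonnegative. By (9), it is at most
$$
\big(\nabla\phi_P(z)-\nabla\phi_P(x)-Md\big)^T(q-z)=O(\|d\|^2).
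$$
Therefore $|h(x)-h(z)|=O(\Delta(x))$, uniformly on $R$. ∎

*Proof of Proposition 2.* We use standard facts about semialgebraic sets [26, Sec. 2.8]. Their dimension is at most the dimension of a projection plus the largest fiber dimension, and it does not increase under polynomial maps.

(i) Fix cells $P$ and $Q$. Let $\mathcal D$ consist of the pairs $(x,\xi)$ such that $x\in Q$ and $\xi$ lies on the boundary of $\partial G(x)$ relative to $\nabla g_Q^+(x)+V_Q^\perp$. This set is semialgebraic, and
$$
\dim\mathcal D\le\dim Q+(K-\dim Q-1)=K-1.
$$
Put $r=y-Ax$. By (6), a degenerate point yields, for some $P$, a pair $(x,\xi)\in\mathcal D$ with
$$
A^Tr=\xi+C_Px+c_P.
$$
For $r\ne0$ these are $K$ independent linear equations in $A$. The tuples $(x,\xi,r,A)$ thus form a set of dimension at most $(K-1)+N+(NK-K)=NK+N-1$. Its image under $(x,\xi,r,A)\mapsto(A,Ax+r)$ is null. For $r=0$, the data $(A,Ax)$ lie in a set of dimension at most $NK+K-1$, which is null if $N\ge K$.

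(ii) For every $A$, the set $AQ$ has dimension less than $N$.

(iii) The determinant of $\nabla^2h_Q$ on $V_Q$ is a polynomial in $A$. It is positive at large multiples of a matrix that is injective on $V_Q$, so it is nonzero almost everywhere. ∎

*Proof of Proposition 3.* For $u$ near $x^\star$, let $n(u)$ be the component of $u-x^\star$ in $V_Q^\perp$, and put $\hat u=u-n(u)\in Q$. Every hyperplane of the family through $x^\star$ contains $Q$. Near $x^\star$, the cell of $u$ therefore depends only on $n(u)$, up to positive scaling.

Let $P$ be a cell that contains $x^t$ infinitely often. By (9), $\xi^\star=-\nabla\phi_P(x^\star)$ belongs to $\partial G(x^\star)$. In particular, $\nabla h_Q(x^\star)\perp V_Q$. Nondegeneracy gives $V(x^\star)=V_Q$ and an $\epsilon>0$ such that
$$
G(x^\star+n)-G(x^\star)\ge(\xi^\star)^Tn+2\epsilon\|n\|\qquad\text{for all }n\in V_Q^\perp.
$$
For $u\in\mathcal X$ near $x^\star$ and $n=n(u)$, the four points $u$, $\hat u$, $x^\star+n$ and $x^\star$ lie in the closure of one cell, where $G$ is quadratic. Hence $G(u)-G(\hat u)$ differs from $G(x^\star+n)-G(x^\star)$ by $O(\|n\|\,\|\hat u-x^\star\|)$. In a sufficiently small neighborhood we obtain
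$$
G(u)-G(\hat u)\ge(\xi^\star)^Tn(u)+\epsilon\|n(u)\|. \tag{11}
$$

Take $u=\mathbb Bx^t$ with $x^t\in P$. By (9), the left side of (11) is at most $(\xi^\star+o(1))^Tn(u)$. This forces $n(u)=0$ for large $t$. There are finitely many cells, so $\mathbb Bx^t\in Q$ for all large $t$. It follows that $n(x^{t+1})=(1-\gamma^t)n(x^t)$. Thus $x^t$ eventually stays in a single cell, which we again call $P$.

(i) Put $\ell_t=e^TM_Q(\mathbb Bx^t-x^\star)$. Subtracting from (10) its limit gives
$$
\ell_t=e^T(M-\nabla^2\phi_P)(x^t-x^\star).
$$
The quadratics $\phi_P+g_Q^+$ and $h_Q$ agree on $Q$. Consequently,
$$
e^T(M-\nabla^2\phi_P)w=(1-\lambda)e^TM_Qw\qquad\text{for }w\in V_Q.
$$
Since $x^{t+1}=(1-\gamma^t)x^t+\gamma^t\mathbb Bx^t$, we get
$$
\ell_{t+1}=(1-\gamma^t)\ell_t+\gamma^t(1-\lambda)\ell_t=(1-\gamma^t\lambda)\ell_t.
$$
For $\lambda<0$, the sequence $|\ell_t|$ is eventually nondecreasing and tends to zero, so it is eventually zero. Finally, $e^T\nabla h_Q(\mathbb Bx^t)=\lambda\ell_t$, which proves (8).

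(ii) Near $x^\star$, the function $g^-$ is quadratic on $x^\star+V(x^\star)$. By (B2) it is differentiable at $x^\star$, so its subgradients at nearby points tend to $\nabla g^-(x^\star)$. Therefore
$$
(f-g^-)(u)-(f-g^-)(\hat u)=-(\xi^\star)^Tn(u)+o(\|n(u)\|)\qquad\text{as }u\to x^\star.
$$
Together with (11), this gives $h(u)\ge h(\hat u)+\frac\epsilon2\|n(u)\|$ near $x^\star$. Positivity of the eigenvalues gives $h(\hat u)\ge h(x^\star)+c\|\hat u-x^\star\|^2$ for some $c>0$. These two inequalities imply quadratic growth. ∎

## Appendix B: Proof of Proposition 4

We restrict the data to the two-parameter family
$$
A=\sqrt\sigma A_0,\qquad y=\omega y_0/\sqrt\sigma,\qquad \sigma,\omega>0. \tag{12}
$$
With $W=A_0^TA_0$ and $b=A_0^Ty_0$, we have
$$
\nabla\phi_P(x)=(\sigma W+C_P)x+c_P-\omega b,\qquad M=M_0+\sigma\mathcal L(W).
$$
Let $\Sigma=[0,\infty)$ if $M_0\succ0$, and $\Sigma=(0,\infty)$ otherwise. For a.e. $A_0$, the matrix $M$ is positive definite for all $\sigma\in\Sigma$.

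**Lemma 8.** *Fix a subspace $V\ne\{0\}$ and a matrix $C\preceq0$. For a.e. $(A_0,y_0)$, no $V$-valued rational function $u(\sigma)$ without poles in $[0,\infty)$ satisfies $(\sigma W+C)u(\sigma)-b\perp V$ identically.*

*Proof.* For a.e. $A_0$, there are $\sigma_0\ge0$ and $e\in V$ with $(\sigma_0W+C)e\perp V$ and $A_0e\ne0$. If $C$ is singular on $V$, take $\sigma_0=0$ and a fixed null vector. Otherwise $C$ is negative definite on $V$. Since $A_0V\ne\{0\}$ for a.e. $A_0$, the largest eigenvalue of $\sigma W+C$ on $V$ then vanishes at some $\sigma_0>0$. Its eigenvector satisfies $\sigma_0\|A_0e\|^2=-e^TCe>0$.

Evaluating the identity at $\sigma_0$ and multiplying by $e^T$ gives $(A_0e)^Ty_0=0$. This fails for a.e. $y_0$. ∎

An *itinerary* up to time $t$ records the cells $P_j\ni x^j$ and $Q_j\ni\mathbb Bx^j$ for $j\le t$, and the type of each step $j<t$. The type is either a constant $\gamma^j\in\{1,\beta,\beta^2,\dots\}$ or, under (L2), the formula
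$$
\gamma^j=\frac{\Delta(x^j)}{(d^j)^T(A^TA+\rho I)d^j}. \tag{13}
$$

Under (L2) we make one adjustment. There $g^+$ is a maximum of linear forms and $\mathcal X$ is a cone, so both can be described by hyperplanes through the origin. For $j<t$, we take $Q_j$ to be a cell of this second family of hyperplanes. Equation (10) remains valid, and $V_{Q_j}=\{0\}$ now implies $Q_j=\{0\}$. The last cell $Q_t$ is always an ordinary cell.

There are countably many itineraries. Fix one that occurs for some member of (12). Equations (10) and (13), with the recorded pieces, define rational functions $x^j(\sigma,\omega)$ and $q^j(\sigma,\omega)$. They equal the actual $x^j$ and $\mathbb Bx^j$ wherever this itinerary occurs. We will also use them at parameters where it does not occur. Below, $O(\omega^i)$ denotes a rational function of degree at most $i$ in $\omega$ over the field $\mathbb R(\sigma)$.

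**Lemma 9.** *Assume (L1) or (L2). For a.e. $(A_0,y_0)$, every such itinerary satisfies*
$$
x^j=\omega\,\bar x^j(\sigma)+O(1),\qquad q^j=\omega\,\bar q^j(\sigma)+O(1)\qquad(j\le t),
$$
*where $\bar x^j$ and $\bar q^j$ are rational functions without poles in $\Sigma$, and $\bar q^j\in V_{Q_j}$.*

*Proof.* We use induction, starting from $\bar x^0=0$, and omit the index $j$. The linear system (10) has degree at most one in $\omega$ on its right side, so $q$ has the stated form. Its leading coefficients satisfy
$$
\bar q\in V_Q,\qquad (\sigma W+C_P-M)\bar x-b+M_Q\bar q\perp V_Q. \tag{14}
$$
Since $M_Q\succ0$ on $\Sigma$, the function $\bar q$ has no pole there. A constant stepsize clearly preserves the claim for $x^{j+1}$.

Now consider a step of type (13). Under (L2), all pieces of $g^+$ are linear forms, $C_P\preceq0$, and $\Sigma=[0,\infty)$. Put $\bar r=b-(\sigma W+C_P)\bar x$ and $\bar d=\bar q-\bar x$.

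Suppose first that $V_Q\ne\{0\}$. If $\bar d$ were identically zero, (14) would give $\bar x\in V_Q$ and $\bar r\perp V_Q$. Lemma 8, applied to the finitely many pairs $(V_Q,C_P)$, excludes this. Since $\Delta=\omega^2\bar r^T\bar d+O(\omega)$, we obtain
$$
\gamma d=\omega\,\frac{\bar r^T\bar d}{\bar d^T(\sigma W+\rho I)\bar d}\,\bar d+O(1).
$$
The coefficient of $\omega$ has norm at most $\|\bar r\|/\rho$ wherever it is defined in $\Sigma$. It therefore has no pole in $\Sigma$.

Suppose next that $Q=\{0\}$. Then $d=-x$ and $\Delta=\nabla h_P(x)^Tx$. Hence $\|\gamma d\|\le\|\nabla h_P(x)\|/\rho$ wherever the functions are defined and $\sigma\ge0$. Since $\nabla h_P(x)=-\omega\bar r+O(1)$, the function $\gamma d$ has degree at most one in $\omega$. Its coefficient of $\omega$ is again bounded by $\|\bar r\|/\rho$, so it has no pole in $\Sigma$. ∎

*Proof of Proposition 4.* Fix a cell $Q$ with $1\le\dim Q\le N$. For a.e. $A_0$, the matrix $W$ is positive definite on $V_Q$.

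Rellich's theorem states that a real symmetric matrix depending analytically on a parameter in an interval has analytic eigenvalues and an analytic orthonormal basis of eigenvectors [27, Ch. II, §6]. Apply it to $M_Q^{-1/2}\nabla^2h_QM_Q^{-1/2}$, with both forms first restricted to $V_Q$. We obtain eigenpairs $(\lambda_i(\sigma),e_i(\sigma))$ of $Q$ that are analytic on $(0,\infty)$ and whose vectors form a basis of $V_Q$.

All $\lambda_i(\sigma)$ are positive for large $\sigma$. Each branch that is negative somewhere therefore has a zero $\sigma_i>0$. Since $A_0e_i(\sigma_i)\ne0$, almost every $y_0$ satisfies
$$
e_i(\sigma_i)^Tb\ne0 \tag{15}
$$
for all these branches.

Fix such a branch and an itinerary with $Q_t=Q$. Define
$$
F(\sigma,\omega)=e_i(\sigma)^T\nabla h_Q\big(q^t(\sigma,\omega)\big).
$$
By Lemma 9, for all but finitely many $\sigma$,
$$
\lim_{\omega\to\infty}\frac{F(\sigma,\omega)}{\omega}=\lambda_i(\sigma)\,e_i(\sigma)^TM_Q\,\bar q^t(\sigma)-e_i(\sigma)^Tb.
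$$
The right side is analytic on $(0,\infty)$, because $\bar q^t$ has no poles there. By (15), it is nonzero at $\sigma_i$, so its zeros are countable. Outside a countable set of $\sigma$, the function $F(\sigma,\cdot)$ is thus a nonzero rational function and has finitely many zeros. Hence $F\ne0$ for a.e. $(\sigma,\omega)$.

Let $\mathcal E$ be the set of data for which the proposition fails. It is a countable union of semialgebraic sets, hence measurable. Taking the union over cells, branches and itineraries, we have shown that for a.e. $(A_0,y_0)$, the data (12) avoid $\mathcal E$ for a.e. $(\sigma,\omega)$. By Fubini's theorem, there is one pair $(\sigma,\omega)$ for which they avoid $\mathcal E$ for a.e. $(A_0,y_0)$. For that pair, (12) is an invertible linear change of variables. Therefore $\mathcal E$ is null. ∎

## Appendix C: Proof of Theorem 5

(i) By Proposition 1 and (B1), $h(x^t)$ decreases to a finite limit $h^\infty$, and $\Delta(x^t)\to0$. It follows that $h^\infty\in\mathcal T$. For large $t$, it is the element of $\mathcal T$ nearest to $h(x^t)$, so
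$$
h(x^t)-h^\infty\le\kappa\Delta(x^t)\le\frac\kappa c\big(h(x^t)-h(x^{t+1})\big).
$$
Thus $h(x^t)-h^\infty$ decays geometrically. Moreover,
$$
\|x^{t+1}-x^t\|^2\le\|d^t\|^2\le c^{-2}\big(h(x^t)-h^\infty\big).
$$
Summing the step lengths shows that $x^t$ converges linearly to a point $x^\star$. Passing to the limit in (9) along a cell visited infinitely often gives
$$
0\in\nabla f(x^\star)+\partial G(x^\star)-\partial g^-(x^\star),
$$
which is stationarity in the sense of [1].

(ii) Exclude the null set of Proposition 2 and, under (L1) or (L2), that of Proposition 4. Let $Q$ be the cell of $x^\star$. Since $V_Q\subseteq V(x^\star)$, we have $\dim Q\le\operatorname{df}(x^\star)\le N$ in all three cases. By Proposition 2, $x^\star$ is nondegenerate and $Q$ has no zero eigenvalue.

Under (L1) or (L2), a negative eigenvalue would put Proposition 3(i) in contradiction with Proposition 4. Under (L3), there is no negative eigenvalue. All eigenvalues are therefore positive, and Proposition 3(ii) completes the proof. ∎

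## Appendix D: Proof of Theorem 6

We use the cells determined by $x_k=0$ and by the breakpoints of $p(|x_k|)$. Assumptions (B1)–(B3) and one of (L1)–(L3) hold, so Theorem 5 applies. Let $S$ be the support of $x^\star$ and $Q$ its cell. We discard null sets as needed. In particular, every set of at most $N$ columns of $A$ is linearly independent.

*Step 1: Reduction to dense saddle points.* Suppose $Ax^\star=y$. Then $|S|\ge N$ by Proposition 2(ii). For $k\in S$, stationarity says that zero is a supergradient of $p$ at $|x_k^\star|$, so $p(|x_k^\star|)=\bar p$. This gives (b).

If $Ax^\star\ne y$ and $|S|\le N$, then Theorem 5 gives (a). It remains to exclude the case $Ax^\star\ne y$ and $|S|>N$.

In this case $x^\star$ is nondegenerate, so $V_Q=V(x^\star)=\mathbb R^S$. Put
$$
c_k=-p''(|x_k^\star|)\ge0\quad(k\in S),\qquad Z=\{k\in S:c_k=0\}.
$$
Stationarity gives $A_Z^T(y-Ax^\star)=z$, where $z$ depends only on $Q$. Suppose $|Z|>N$. If $z\ne0$, then $z$ lies outside the range of $A_Z^T$ for a.e. $A$. If $z=0$, then $Ax^\star=y$, because $A_Z$ has rank $N$. Both are contradictions, so $|Z|\le N$. For piecewise linear $p$ we have $Z=S$, and the case is excluded.

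Now let $\rho>0$. For nonempty $T\subseteq S$, define
$$
H_T=A_T^TA_T-\operatorname{diag}(c_k)_{k\in T},\qquad M_T=\operatorname{diag}(m_k)_{k\in T},\qquad \chi_T(\lambda)=\det(H_T-\lambda M_T).
$$
A nonzero vector in $\ker A_S$ has more than $N$ nonzero entries, so it is not supported on $Z$. Hence $H_S$ has a negative eigenvalue. By Proposition 3(i), equation (8) holds at some time $t$ for some eigenvector of the pair $(H_S,M_S)$. We show that this happens only on a null set. From here on, $Q$, $S$ and the numbers $c_k$ are fixed.

*Step 2: The polynomial $\chi_S$ is irreducible over the field $\mathbb R(A,y)$.* We first establish two facts for a.e. $A$ and every nonempty $T\subseteq S$.

First, no eigenvector $e$ of $(H_T,M_T)$ satisfies $A_Te=0$. Such a vector would have more than $N$ nonzero entries, with $c_k/m_k=-\lambda$ at each of them. Since $|Z|\le N$, this common value would be positive. Equality of two positive ratios $c_k/m_k$ occurs only on a null set.

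Second, no eigenvector of $(H_T,M_T)$ has a zero entry, and consequently all eigenvalues are simple. This is clear for $|T|=1$. For the inductive step, suppose $e_k=0$. The remaining entries form an eigenvector $e'$ for $T\setminus\{k\}$. Up to scaling there are finitely many such vectors, and they do not depend on $a_k$. The $k$-th equation reads $a_k^TA_{T\setminus\{k\}}e'=0$. By the first fact, it fails for a.e. $a_k$.

Choose $k\in S$ with $c_k>0$ and put $T=S\setminus\{k\}$. For a.e. $A$, the three polynomials $\chi_S$, $\chi_T$ and $c_k+\rho\lambda$ are pairwise coprime. Indeed, at a root of $\chi_S$, the adjugate of $H_S-\lambda M_S$ is a nonzero multiple of $ee^T$. Its $(k,k)$ entry $\chi_T(\lambda)$ is therefore nonzero. Also, the values of $\chi_S$ and $\chi_T$ at $\lambda=-c_k/\rho<0$ are nonzero polynomials in $A$, since both are positive when all columns are sufficiently long.

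Fix such an $A$ and replace $a_k$ by $\tau a_k$. Expanding the determinant gives
$$
\tau^2\big[\chi_S+(c_k+\rho\lambda)\chi_T\big]-(c_k+\rho\lambda)\chi_T, \tag{16}
$$
where $\chi_S$ and $\chi_T$ refer to the fixed matrix. As a polynomial in $\tau$ over $\mathbb R[\lambda]$, (16) has coprime coefficients. It satisfies Eisenstein's criterion at the prime $c_k+\rho\lambda$, so it is irreducible in $\mathbb R[\tau,\lambda]$.

If $\chi_S$ factored over $\mathbb R(A,y)$, Gauss's lemma would give two factors in $\mathbb R[A,y][\lambda]$, each of positive degree in $\lambda$. The leading coefficient $\pm\prod_{j\in S}m_j$ never vanishes, so specialization preserves these degrees. This would factor (16), a contradiction.

*Step 3: Exclusion of (8).* Fix an itinerary with $Q_t=Q$ that occurs on a set of data of positive measure. The other itineraries together occur only on a null set. Equations (10) and (13) define $q^t$ as a rational function of $(A,y)$. Let $w(A,y)$ consist of the entries of $\nabla h_Q(q^t)$ indexed by $S$.

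The rational function $w$ is not zero. To see this, choose data $(A_0,y_0)$ that realize the itinerary and satisfy Lemmas 8 and 9. Along the family (12), the coefficient of $\omega$ in $w$ is
$$
\big(\sigma W_{SS}-\operatorname{diag}(c_k)_{k\in S}\big)\bar q^t_S-b_S.
$$
Since $M_0=\rho I$, the function $\bar q^t$ has no pole in $[0,\infty)$. Lemma 8 shows that this coefficient does not vanish identically.

Put $J=H_SM_S^{-1}$. By Step 2, its characteristic polynomial is irreducible over $\mathbb R(A,y)$. It therefore has no proper nonzero invariant subspace over that field. Hence
$$
\det\big[w,\;Jw,\;\dots,\;J^{|S|-1}w\big]
$$
is a nonzero rational function, and it is nonzero for a.e. $(A,y)$.

On the other hand, every eigenvector of $(H_S,M_S)$ satisfies $e^TJ=\lambda e^T$. Equation (8) says $e^Tw=0$, so it forces this determinant to vanish. There are finitely many cells and countably many itineraries, so the remaining case of Step 1 occurs only on a null set.

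Finally, if $x^0=0$ and $\|y\|^2<2N\bar p$, then $h(x^\star)\le h(0)<N\bar p$, which excludes (b). ∎

## References

[1] Y. Yang, M. Pesavento, S. Chatzinotas and B. Ottersten, "Successive convex approximation algorithms for sparse signal estimation with nonconvex regularizations," arXiv:1806.10773, 2018.

[2] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[5] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[6] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

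[7] Y. Jiao, D. Li, M. Liu and X. Lu, "Coordinate descent for MCP/SCAD penalized least squares converges linearly," arXiv:2109.08850, 2021.

[8] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.*, vol. 2, 1992.

[9] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Math. Program.*, vol. 117, 2009.

[10] J.-S. Pang, M. Razaviyayn and A. Alvarado, "Computing B-stationary points of nonsmooth DC programs," *Math. Oper. Res.*, vol. 42, 2017.

[11] H. A. Le Thi, V. N. Huynh and T. Pham Dinh, "Finding directional stationary points of DC programs," arXiv:2605.15838, 2026.

[12] Z. Feng and Y. Yuan, "A perturbed DCA for computing d-stationary points of nonsmooth DC programs," arXiv:2601.02084, 2026.

[13] D. Greenstein and N. Hallak, "Achieving directional-stationarity from a single random direction step," arXiv:2605.22045, 2026.

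[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[15] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," *Found. Comput. Math.*, vol. 22, 2022.

[16] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv preprint, 2025.

[17] P. Bianchi, W. Hachem and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," *Math. Oper. Res.*, vol. 49, 2024.

[18] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[19] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.

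[20] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.

[21] W. L. Hare and A. S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *J. Convex Anal.*, vol. 11, 2004.

[22] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Program.*, vol. 195, 2022.

[23] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024; arXiv:2311.13738.

[24] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[25] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[26] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

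[27] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
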